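\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hyp}[1]{\par\smallskip\noindent\textbf{(#1)}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1}}

\title{Sharp Tail Conditions for the Exclusion of Unstable Equilibria in Perturbed Systems with a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the chain $X_{t+1}=f(X_t)+\gamma e(X_t,\varepsilon_{t+1})$, where $f$ has a coercive Lyapunov function $V$ whose set of plateau values has empty interior. We ask how heavy the noise may be if its invariant measures are to vanish near an unstable equilibrium as $\gamma\to0$. Attali obtained such an exclusion in a second-moment setting, under a non-degeneracy condition that forces hyperbolicity.

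Under excitation conditions on the noise, we identify three regimes. An isolated fixed point with an expanding direction is excluded if $f$ is locally $C^1$ and the noise tail is $o(1/\log t)$. An isolated non-minimizing fixed point with one neutral direction, the others being contracting, is excluded if $f$ is locally $C^4$ and the noise is centered and uniformly square integrable. If $V$ is analytic, an exponential moment excludes isolated pieces of the plateau with no local minimizer nearby, however degenerate they are; here $f$ may have jumps that dissipate $V$.

Smooth examples with polynomial $V$ show that the first condition is optimal, that no moment of order $p<2$ can replace the second, and that no stretched exponential moment can replace the third in all dimensions. With two neutral directions, a saddle point can already carry the entire limit although the noise has moments of every order.
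\end{abstract}

\section{Introduction}

The long-run behavior of the perturbed dynamical system
\begin{equation}\label{eq:S}
X_{t+1}=f(X_t)+\gamma\,e(X_t,\varepsilon_{t+1}),\qquad (\varepsilon_t)\ \text{i.i.d.},
\end{equation}
is described by its invariant probability measures $\nu^\gamma$. When $f$ has a Lyapunov function $V$, their limits as $\gamma\to0$ live on the plateau, the set where $V$ fails to decrease. The selection problem asks which parts of the plateau keep some mass.

Attali \cite[Theorem 6.2]{attali} proved that a saddle point $x^*$ of $V$ keeps none in the following situation. The maps $f$ and $V$ are $C^2$, each sublevel set contains finitely many fixed points, and the measures $\nu^\gamma$ obey a second-order expansion, which reflects centered noise of finite variance. The noise excites the non-contracting directions, and
\begin{equation}\label{eq:a}
\nabla^2V(x^*)-Df(x^*)^\top\nabla^2V(x^*)\,Df(x^*)\succ0 .
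\end{equation}
Testing \eqref{eq:a} on a complex eigenvector shows that $Df(x^*)$ has no eigenvalue of modulus one. Two questions remain: is the second moment needed, and what happens when \eqref{eq:a} fails?

We answer both by comparing two quantities. The mass near $x^*$ is at most the time needed to leave, multiplied by the rate of return. A return requires a noise variable of size about $1/\gamma$, so its rate is governed by the tail of the noise. The time needed to leave is governed by the degeneracy of $x^*$. The second moment turns out to be far more than is needed under \eqref{eq:a}, to be the critical power moment for one neutral direction, and to be insufficient for two.

\subsection*{Contributions}

We assume throughout that $V$ is continuous and coercive, and that its values on the plateau form a set with empty interior. Below, $T(t)$ is the tail of $|e|$, taken uniformly over a sublevel set of $V$. The set $U$ is a fixed neighborhood of the equilibrium, and ``isolated'' means isolated in the plateau.

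\begin{itemize}
\item \textbf{An expanding direction: a logarithmic tail} (Theorem~\ref{thm:log}).
Let $f$ be $C^1$ near an isolated fixed point whose expanding subspace is excited by the noise. If $T(t)\log t\to0$, then $\nu^\gamma(U)\le C\log(1/\gamma)\,T(c/\gamma)\to0$. We need neither \eqref{eq:a}, nor a derivative of $V$, nor a mean for the noise. For gradient-type maps with analytic $V$, exclusion also holds at non-isolated fixed points.

\item \textbf{One neutral direction: a second moment} (Theorem~\ref{thm:var}).
Let $f$ be $C^4$ near an isolated fixed point that is not a local minimizer of $V$, with a simple eigenvalue $\pm1$ and all others inside the unit disk. For centered, uniformly square integrable noise exciting the neutral direction, $\nu^\gamma(U)\le C\gamma^{-2}T(c/\gamma)\to0$. The instability may be infinitely flat.

\item \textbf{Arbitrary degeneracy: an exponential moment} (Theorem~\ref{thm:exp}).
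Let $V$ be constant on an isolated compact piece of the plateau, and analytic without local minimizers near it. Suppose that $f$ cannot jump away from this piece without dissipating $V$. If the noise has exponential tails and a density bounded below near zero, then $\nu^\gamma(U)\le e^{-c/\gamma}$. The map $f$ need not be continuous.

\item \textbf{Optimality} (Theorem~\ref{thm:sharp}).
For a fixed smooth planar system, exclusion fails for every tail that is not $o(1/\log t)$. With one neutral direction and any $p<2$, it can fail for noise with a finite $p$-th moment. With $k+1\ge2$ neutral directions and any $\beta<1-\frac1{4k-1}$, it can fail for noise with $\E\exp(|e|^\beta)<\infty$. In the last two cases $\nu^\gamma$ converges to the Dirac mass at a saddle point of a polynomial $V$.
\end{itemize}

\subsection*{Related work}

The closest result is \cite{attali}. Its second-order method goes back to Fort and Pag\`es \cite{fortpages}, who excluded repulsive sets and, for pseudo-gradient algorithms, saddle points in constant-step stochastic approximation with $L^2$ noise. We use that method in the last step of Theorem~\ref{thm:var}.

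Large deviation theory \cite{fw,kifer88} gives much finer information for light-tailed noise, and it does not require hyperbolicity. See Dong, Gu and Li \cite{dgl} for diffusions on $\R^d$, and Azizian, Iutzeler, Malick and Mertikopoulos \cite{aimm} for non-minimizing critical components of stochastic gradient descent with sub-Gaussian noise. Huang, Ji, Liu and Yi \cite{hjly} treat repellers through the Fokker--Planck equation. Ruelle \cite{ruelle} uses trapping regions for bounded noise, and Lemma~\ref{lem:loc} is a quantitative form of that idea. For regularly varying L\'evy noise, transitions by single large jumps are analyzed in \cite{hp}. These works fix a class of noises, whereas we look for the tail condition at which exclusion breaks down.

Several of our tools are classical. Measuring the distance to a center-stable manifold is the device of Pemantle \cite{pemantle} and of Brandi\`ere and Duflo \cite{bd}. For diffusions, the logarithmic exit time from a hyperbolic point is due to Kifer \cite{kifer81}, and polynomial exit times from degenerate points on the line are studied in \cite{gm}. Parker, Kamenev and Meerson \cite{pkm} observed, by semiclassical arguments and simulation, that a diffusing neutral variable can stabilize an unstable one for a stretched exponential time. Our last example rests on the same mechanism, amplified by a Jordan block.

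\subsection*{Organization of the paper}

Section~\ref{sec:frame} sets up the framework and bounds the rate of return. Sections~\ref{sec:log}, \ref{sec:var} and~\ref{sec:exp} contain the three exclusion theorems. Section~\ref{sec:sharp} gives the counterexamples, whose Lyapunov functions are constructed in the appendix.

\section{Framework and localization of invariant measures}\label{sec:frame}

\subsection{Notation and standing assumptions}

The state space is $\R^d$, and $f$ and $e$ are Borel. We write $e_x=e(x,\varepsilon_1)$ and $P^\gamma h(x)=\E\,h(f(x)+\gamma e_x)$. The symbol $\nu^\gamma$ denotes any $P^\gamma$-invariant probability measure; existence criteria can be found in \cite[Section 2]{attali}. Estimates are stated for small $\gamma$. The constants $c,C>0$ may change from line to line, and depend neither on $\gamma$ nor on the choice of $\nu^\gamma$.

\hyp{H1} The function $V:\R^d\to\R$ is continuous, its sublevel sets are compact, and $D:=V-V\circ f\ge0$.
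\smallskip

The \emph{plateau} is the closed set
\[
Z=\{x:\ D(x_n)\to0\text{ for some sequence }x_n\to x\}.
\]
It contains $\{D=0\}$, hence all periodic points, and it equals $\{D=0\}$ if $f$ is continuous. On a compact set disjoint from $Z$ we have $\inf D>0$.

\hyp{H2} The set $V(Z)$ has empty interior.
\smallskip

Both hypotheses are in force from now on. The assumptions $(\alpha)$, $(\beta)$ and (fin) of \cite[Theorem 6.2]{attali} imply that $Z=\Fix(f)$ is discrete, so they imply (H2).

Each theorem concerns a point or a set on which $V$ takes a single value $v$. We put
\[
K=\{V\le v+1\},\qquad T(t)=\sup_{x\in K}\PP(|e_x|>t).
\]
When a fixed point $x^*$ is under study, $B_r$ is the open ball of radius $r$ around it.

We use the \L ojasiewicz inequality \cite{loja}: if $V$ is real-analytic near a compact subset of $\{V=v\}$, there is $\theta\in(0,\frac12]$ such that
\begin{equation}\label{eq:loja}
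|\nabla V|\ge c\,|V-v|^{1-\theta}
\end{equation}
on a neighborhood of that subset. We then write $\varphi(t)=\sgn(t)|t|^\theta$.

\subsection{Quantitative localization}

\begin{lemma}[Rate of return]\label{lem:loc}
For every $\delta>0$ there are $c,C$ such that
\[
\nu^\gamma(K\cap\{D\ge\delta\})\le C\,T(c/\gamma).
\]
In particular, such a bound holds for every compact subset of $K\setminus Z$.
\end{lemma}

\begin{proof}
By (H2), finitely many intervals $(a,a+\delta/2)$, with $a\notin V(Z)$ and $a<v+1$, cover $V(K)$. The corresponding sets
\[
S'=\{x\in K:\ V(x)>a,\ V(f(x))\le a-\delta/2\}
\]
cover $K\cap\{D\ge\delta\}$. Fix one such $a$ and let $S=\{V\le a\}\subset K$.

We have $\sup_SV\circ f<a$. Otherwise some sequence in $S$ would satisfy $V(x_n)\to a$ and $D(x_n)\to0$, and compactness would give $a\in V(Z)$. So $f(S\cup S')$ lies in a compact subset of $\{V<a\}$. Hence, for some $c>0$, we have $P^\gamma(x,S)\ge1-T(c/\gamma)$ on $S\cup S'$. Since $S$ and $S'$ are disjoint, invariance gives
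\[
\nu^\gamma(S)\ge\nu^\gamma(S)+\nu^\gamma(S')-T(c/\gamma).\qedhere
\]
\end{proof}

\begin{lemma}[Test functions]\label{lem:test}
Let $0<r<R$, with $\overline B_R\subset K$ and $\overline B_R\cap Z=\{x^*\}$. Let $h\ge0$ be bounded, Borel and zero outside $B_R$. Suppose that $P^\gamma h-h\ge a\mathbf 1_S$ on $B_r$, where $a>0$ and $S\subset B_r$. Then
\[
a\,\nu^\gamma(S)\le C\|h\|_\infty T(c/\gamma),
\]
with $c,C$ independent of $h$, $a$ and $S$.
\end{lemma}

\begin{proof}
The function $P^\gamma h-h$ has zero $\nu^\gamma$-integral. It is nonnegative outside $B_R$, and at least $-\|h\|_\infty$ on $B_R\setminus B_r$. Apply Lemma~\ref{lem:loc} to $\overline B_R\setminus B_r$.
\end{proof}

Finally, suppose that from each point of a set $S$ the chain visits a set $S'$ by time $n$ with probability at least $p$. A union bound for the stationary chain gives
\begin{equation}\label{eq:visit}
p\,\nu^\gamma(S)\le(n+1)\,\nu^\gamma(S').
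\end{equation}

\section{Exclusion of linearly unstable fixed points}\label{sec:log}

Let $f$ be $C^1$ near a fixed point $x^*$, which we place at the origin. Suppose that $A=Df(0)$ has an eigenvalue of modulus greater than one. Let $E^u$ be the spectral subspace of all such eigenvalues, $\Pi$ the spectral projector onto it, and $E^0=\ker\Pi$. Choose a Euclidean norm for which these subspaces are orthogonal and
\[
|Aw|\ge\lambda|w|\ \text{ on }E^u,\qquad |Ab|\le\lambda_0|b|\ \text{ on }E^0,\qquad 1<\lambda_0<\lambda .
\]
Changing the norm only affects constants in the argument of $T$. We start with a version of Hadamard's graph transform.

\begin{lemma}\label{lem:graph}
For each $\eta\in(0,1]$ there is a map $u:\R^d\to E^u$ with $u(0)=0$ such that
\[
|u(x+\xi)-u(x)-\Pi\xi|\le\eta|\xi|\quad\text{for all }x,\xi,
\]
and $|u(f(x))-Au(x)|\le\eta|u(x)|$ for $x$ near $0$.
\end{lemma}

\begin{proof}
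Let $\eta'>0$. Compose $f-A$ with the nearest-point projection onto a small closed ball. This gives a bounded $\eta'$-Lipschitz map $g$ such that $\tilde f=A+g$ equals $f$ near $0$. For a bounded $\eta$-Lipschitz map $\sigma:E^0\to E^u$ with $\sigma(0)=0$, set
\[
\Gamma\sigma(b)=(A|_{E^u})^{-1}\Bigl[\sigma\bigl(Ab+(I-\Pi)g(b+\sigma(b))\bigr)-\Pi g(b+\sigma(b))\Bigr].
\]
The Lipschitz constant of $\Gamma\sigma$ is at most $[\eta(\lambda_0+2\eta')+2\eta']/\lambda$, and $\Gamma$ multiplies uniform distances by at most $(1+2\eta')/\lambda$. So $\Gamma$ has a fixed point $\sigma$ when $\eta'\le\eta/2$ is small enough.

The map $u(x)=\Pi x-\sigma(x-\Pi x)$ satisfies the first inequality, and $\tilde f$ preserves $\{u=0\}$. Put $\bar x=x-u(x)$, so that $u(\bar x)=0$. Then $\tilde f(x)$ is within $\eta'|u(x)|$ of the point $\tilde f(\bar x)+Au(x)$, at which $u$ equals $Au(x)$. Since $u$ is $2$-Lipschitz, the second inequality follows.
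\end{proof}

\begin{theorem}[Exclusion under a logarithmic tail condition]\label{thm:log}
Let $f$ be $C^1$ near a fixed point $x^*$, and let $Df(x^*)$ have an eigenvalue of modulus greater than one. Assume the following.

\hyp{U1} (\emph{Tail}). $T(t)\log t\to0$ as $t\to\infty$.

\hyp{U2} (\emph{Excitation}). There is $m\in E^u$ with the following property. Whenever $x_n\to x^*$ and the laws of $\Pi e_{x_n}$ converge weakly, the limit differs from $\delta_m$, and the closed convex hull of its support contains $m$.

\hyp{U3} (\emph{Isolation or descent}). One of the following holds:
\begin{itemize}
\item[(i)] $x^*$ is isolated in $Z$;
\item[(ii)] $V$ is $C^1$ on $\R^d$, and near $x^*$ it is real-analytic and satisfies $D\ge c|\nabla V|^2$ and $|f(x)-x|\le C|\nabla V(x)|$.
\end{itemize}
Then $x^*$ has a neighborhood $U$ with $\nu^\gamma(U)\to0$, so it lies outside the support of every weak limit. In case \textup{(i)},
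\[
\nu^\gamma(U)\le C\log(1/\gamma)\,T(c/\gamma).
\]
\end{theorem}

\begin{remark}
Condition (U2) holds if the law of $e_x$ is weakly continuous at $x^*$ and $\Pi e_{x^*}$ is not almost surely constant. It also allows discontinuous noise: it holds with $m=0$ if, near $x^*$, the $e_x$ are centered and uniformly integrable with $\inf_x\E|\Pi e_x|>0$.

Under \eqref{eq:a}, the projector in \cite[Theorem 6.2]{attali} is our $\Pi$. For centered noise with locally bounded variance and law continuous at $x^*$, the hypotheses of that theorem therefore imply (U1), (U2) and (U3)(i). Coercivity of $V$ is not listed there. In case (i) we use it only to bound the mass of an annulus around $x^*$, and the expansion assumed in \cite{attali}, applied to a truncation of $V$, bounds this mass by $O(\gamma^2)$, which is enough.
\end{remark}

\begin{proof}
\textsc{Step 1. Choice of constants.}
Put
\[
m'=(A|_{E^u}-I)^{-1}m,\qquad \kappa=\min\{1,(\lambda-1)/6\},\qquad a=\tfrac12\log(1+\kappa).
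\]
By (U1), choose $M\ge\max\{1,|m'|,|m|/\kappa\}$ such that $T(\kappa t)\log(2t)\le a$ for $t\ge M$. We claim that for some $\delta>0$,
\begin{equation}\label{eq:kick}
\PP\bigl(|Aw+\Pi e_x-m|>|w|+2\delta\bigr)\ge2\delta
\qquad(|x|\le\delta,\ w\in E^u,\ |w|\le M).
\end{equation}
If not, take counterexamples $(x_n,w_n)$ for $\delta=1/n$. By (U1) we may assume that $w_n\to w$ and that the laws of $\Pi e_{x_n}$ converge. By the portmanteau theorem, the limit law is carried by the closed ball $\{\xi:|Aw+\xi-m|\le|w|\}$. By (U2) this ball contains $m$, so $|Aw|\le|w|$ and $w=0$. The limit law is then $\delta_m$, contradicting (U2).

Choose $t_0$ with $T(t_0)\le\delta$, and then $\eta\le\kappa$ with $\eta(M+|m'|+t_0)\le\delta$. Take $u$ from Lemma~\ref{lem:graph} and set $w(x)=u(x)/\gamma+m'$. For $x$ near $0$ and $X'=f(x)+\gamma e_x$, the identity $Am'-m'=m$ gives
\begin{equation}\label{eq:w}
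\bigl|w(X')-(Aw(x)+\Pi e_x-m)\bigr|\le\eta\bigl(|w(x)|+|m'|+|e_x|\bigr).
\end{equation}

\step{Step 2. A logarithmic test function.}
Fix $R$ with $\overline B_R\subset K$ and, in case (i), $\overline B_R\cap Z=\{0\}$. Define
\[
h=\mathbf 1_{B_R}\log^+(|w|/M).
\]
Since $|w(x)|\le2|x|/\gamma+|m'|$, we have $\|h\|_\infty\le C\log(1/\gamma)$.

Let $r\le\delta$ be small, and let $x\in B_r$ satisfy $t:=|w(x)|\ge M$. On the event $\{|e_x|\le\kappa t\}$ we have $\gamma|e_x|\le2r+\gamma|m'|$, so $X'\in B_R$. On the same event, \eqref{eq:w} gives $|w(X')|\ge(\lambda-5\kappa)t\ge(1+\kappa)t$. Therefore
\[
P^\gamma h(x)\ge\bigl(1-T(\kappa t)\bigr)\bigl(h(x)+2a\bigr)\ge h(x)+2a-T(\kappa t)\log(2t)\ge h(x)+a .
\]
Where $|w|<M$ we have $h=0$. Hence
\begin{equation}\label{eq:drift}
P^\gamma h-h\ge a\mathbf 1_S\ \text{ on }B_r,\qquad S:=B_{r/2}\cap\{|w|\ge M\}.
\end{equation}

\step{Step 3. Reaching $S$.}
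Let $x\in B_{r/2}\setminus S$. By \eqref{eq:kick} and \eqref{eq:w}, with probability at least $\delta$ we have both $|e_x|\le t_0$ and $|w(X')|\ge|w(x)|+\delta$. Such a step satisfies $|X'|\le C|x|+\gamma t_0$. Put $n=\lceil M/\delta\rceil$. If $U$ is a sufficiently small ball and $\gamma$ is small, $n$ such steps starting in $U$ stay in $B_{r/2}$. So from $U$ the chain visits $S$ by time $n$ with probability at least $\delta^n$, and \eqref{eq:visit} gives $\nu^\gamma(U)\le C\nu^\gamma(S)$. In case (i), Lemma~\ref{lem:test} and \eqref{eq:drift} complete the proof.

\step{Step 4. The non-isolated case.}
Assume (ii), and let $G=\varphi(\min\{V-v,1\})$. This function is bounded and globally $\theta$-H\"older. It satisfies $G\circ f\le G$, and it equals its maximum outside $K$.

For $x$ near $0$, put $\mu=\max\{|V(x)-v|,|V(f(x))-v|\}$. Since $|\nabla V(f(x))|\le C|\nabla V(x)|$, inequality \eqref{eq:loja} gives $\mu^{1-\theta}\le C|\nabla V(x)|$. If $\nabla V(x)\ne0$, we obtain the usual length estimate (compare \cite{ama})
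\[
G(x)-G(f(x))\ge\theta\mu^{\theta-1}D(x)\ge c\,|f(x)-x|.
\]
If $\nabla V(x)=0$, then $f(x)=x$. We may assume that $r$ was chosen so small that this estimate holds on $B_r$.

Put $\omega=\gamma^{\theta/2}+T(\gamma^{-1/2})$, so that $\E\min\{1,\gamma|e_x|\}^\theta\le\omega$ on $K$. Then $P^\gamma G\le G\circ f+C\omega$ on $K$, and $P^\gamma G\le G$ elsewhere. By invariance,
\[
\int_{B_r}|f(x)-x|\,\nu^\gamma(dx)\le C\omega .
\]
Let $\chi:\R^d\to[0,1]$ be Lipschitz, equal to $1$ on $B_{r/2}$ and to $0$ outside $B_r$. The function $P^\gamma(\chi h)-\chi h$ is nonnegative outside $B_r$. By \eqref{eq:drift}, on $B_r$ it is at least
\[
a\mathbf 1_S(x)-C\|h\|_\infty\bigl(|f(x)-x|+\omega\bigr).
\]
Integration gives $\nu^\gamma(S)\le C\omega\log(1/\gamma)$, which tends to zero by (U1).
\end{proof}

\section{Exclusion of fixed points with one neutral direction}\label{sec:var}

We now leave the range of \eqref{eq:a}. We use the center manifold theorem in the following form \cite[Section 2]{mm}. Let a $C^4$ map have a fixed point at which its derivative has spectral radius one. Then there is a locally invariant $C^3$ manifold through that point, tangent to the spectral subspace of the eigenvalues of modulus one.

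\begin{theorem}[Exclusion under a second moment]\label{thm:var}
Let $x^*$ be a fixed point that is isolated in $Z$ and is not a local minimizer of $V$. Assume the following.

\hyp{N1} (\emph{One neutral direction}). The map $f$ is $C^4$ near $x^*$. The matrix $Df(x^*)$ has a simple eigenvalue equal to $1$ or $-1$, with spectral projector $\Pi$, and its other eigenvalues have modulus less than one.

\hyp{N2} (\emph{Noise}). The family $(|e_x|^2)_{x\in K}$ is uniformly integrable. For $x$ near $x^*$, $\E e_x=0$ and $\E|\Pi e_x|^2\ge c$.

\smallskip
Then $x^*$ has a neighborhood $U$ such that
\[
\nu^\gamma(U)\le C\gamma^{-2}\,T(c/\gamma)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Take $x^*=0$. Flatten the center manifold by a $C^3$ change of variables tangent to the identity. In the resulting coordinates $(z,s)\in\R\times\R^{d-1}$,
\[
f(z,s)=(z',s')=\bigl(g(z)+b(z)s,\ Q(z)s\bigr)+O(|s|^2).
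\]
Here $g\in C^3$ and $b,Q\in C^2$, with $g(0)=0$, $g'(0)=\pm1$ and $b(0)=0$. In a suitable Euclidean norm, $\|Q(0)\|<1$.

\step{Step 1. Extending a function from the center manifold.}
Let $F$ be $C^3$ near $0\in\R$, and put $k=(F'\circ g)\,b$. We first find a $C^2$ row vector $a(z)$ satisfying, near $0$,
\begin{equation}\label{eq:cohom}
a=k+(a\circ g)\,Q .
\end{equation}
Precompose $g$, $Q$ and $k$ with a smooth $1$-Lipschitz map from $\R$ into a small interval, equal to the identity near $0$ and with bounded second derivative. They then belong to $C_b^2(\R)$, with $\|Q\|\le\vartheta$ and $|g'|\le L$, where $L\ge1$ and $\vartheta L^2<1$. For $j\le2$, the $j$-th derivative of $(a\circ g)Q$ is bounded by
\[
\vartheta L^j\|a^{(j)}\|_\infty+C\sum_{i<j}\|a^{(i)}\|_\infty .
\]
So $a\mapsto(a\circ g)Q$ is a contraction for the norm $\sum_{j\le2}\tau^j\|a^{(j)}\|_\infty$ when $\tau$ is small. This solves \eqref{eq:cohom}. Since $k(0)=0$, we have $a(0)=0$. If $F'(0)=0$, then $k'(0)=0$, so $a'(0)=\pm a'(0)Q(0)$ and $a'(0)=0$.

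For $\eta>0$, set $H_{F,\eta}=F(z)+a(z)s-\eta|s|^2$. Taylor's formula and \eqref{eq:cohom} give
\[
F(z')+a(z')s'=F(g(z))+a(z)s+O\bigl((|F'(0)|+|z|+|s|)\,|s|^2\bigr).
\]
Also $|s|^2-|s'|^2\ge c|s|^2$ near $0$. Hence, if $F'(0)=0$ or if $\eta$ is large,
\begin{equation}\label{eq:H}
H_{F,\eta}\circ f-H_{F,\eta}\ge F(g(z))-F(z)+c|s|^2\quad\text{near }0 .
\end{equation}

\step{Step 2. A function that increases along orbits.}
We claim that for each $\eta_0>0$ there is a $C^2$ function $H$ near $0$ such that, in the original coordinates,
\begin{equation}\label{eq:chetaev}
H\circ f\ge H\ \text{ near }0,\qquad \xi^\top\nabla^2H(0)\,\xi\ge|\Pi\xi|^2-\eta_0|\xi|^2\quad(\xi\in\R^d).
\end{equation}
The map $g_2=g\circ g$ is increasing near $0$. It has no other fixed point nearby, because periodic points of $f$ belong to $Z$. This leaves three cases.

Suppose that $|g_2(z)|<|z|$ for small $z\ne0$, and take $F=-z^2-g^2$. Then $-H_{F,1}$ has a non-degenerate minimum at $0$. By \eqref{eq:H}, it decreases strictly under $f$ at all other nearby points. So nearby orbits converge to $0$, and (H1) makes $0$ a local minimizer of $V$. This case is excluded.

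Suppose that $|g_2(z)|>|z|$ for small $z\ne0$, and take $F=z^2+g^2$, so that $F\circ g\ge F$. The origin is a critical point of $H_{F,\eta}$, with Hessian form $4z^2-2\eta|s|^2$. For small $\eta$ this function satisfies \eqref{eq:chetaev}.

In the remaining case, $g_2(z)-z$ has the same sign on both sides of $0$. After replacing $z$ by $-z$ if necessary, it is positive. If $g$ were decreasing, $g_2(z)>z$ would give $g_2(g(z))<g(z)$. So $g$ is increasing, and therefore $g(z)\ge z$. Take $F=z$ and $H_0=H_{F,\eta}$ with $\eta$ large. Then $H_0\circ f\ge H_0$ near $0$, $H_0(0)=0$ and $dH_0(0)=dz$. For $\tau>0$, the function $H=\frac12H_0^2+\tau H_0$ is an increasing function of $H_0$ near $0$. Its Hessian at $0$ is $dz\otimes dz+\tau\nabla^2H_0(0)$, so \eqref{eq:chetaev} holds for small $\tau$.

\step{Step 3. Conclusion.}
By (N2), we can choose $\eta_0$ so that $\E[e_x^\top\nabla^2H(0)e_x]\ge c$ for $x$ near $0$. Take $R$ as in Lemma~\ref{lem:test}. Let $h\ge0$ be a $C^2$ function supported in $B_R$ that differs from $H$ by a constant near $0$. Let $\omega$ be the modulus of continuity of $\nabla^2h$, which is bounded. Since the noise is centered, for $x$ near $0$,
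\[
P^\gamma h(x)\ge h(f(x))+\frac{\gamma^2}2\,\E\bigl[e_x^\top\nabla^2h(f(x))\,e_x\bigr]-\gamma^2\,\E\bigl[|e_x|^2\omega(\gamma|e_x|)\bigr].
\]
By uniform integrability, the last term is $o(\gamma^2)$ uniformly in $x$. Thus $P^\gamma h-h\ge c\gamma^2$ on a fixed ball $U=B_r$, and Lemma~\ref{lem:test} gives the bound. Uniform integrability also gives $t^2T(t)\to0$.
\end{proof}

\section{Exclusion of arbitrarily degenerate equilibria}\label{sec:exp}

In this section $f$ is not linearized. The noise performs the descent of $V$, and $f$ cannot undo it.

\begin{theorem}[Exclusion under an exponential moment]\label{thm:exp}
Let $\Lambda$ be a compact, relatively open subset of $Z$ on which $V=v$. Assume the following.

\hyp{A1} (\emph{No minimizer}). On some neighborhood of $\Lambda$, the function $V$ is real-analytic and has no local minimizer.

\hyp{A2} (\emph{Jumps dissipate}). If $x_n\to x\in\Lambda$ and $D(x_n)\to0$, then $\operatorname{dist}(f(x_n),\Lambda)\to0$.

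\hyp{A3} (\emph{Noise}). $T(t)\le Ce^{-ct}$. Moreover, there is $\rho>0$ such that, for $x$ near $\Lambda$, the law of $e_x$ dominates $\rho$ times Lebesgue measure on $\{|\xi|\le\rho\}$.

\smallskip
Then $\Lambda$ has a neighborhood $U$ such that $\nu^\gamma(U)\le e^{-c/\gamma}$.
\end{theorem}

\begin{remark}
Condition (A2) holds if $f(\Lambda)\subset\Lambda$ and $f$ is continuous at the points of $\Lambda$. Suppose, for instance, that $f$ is continuous, $V$ is analytic and $Z=\Fix(f)=\{\nabla V=0\}$. Then (A1) and (A2) hold for every connected component of the critical set that contains no local minimizer. The condition also permits discontinuities on $\Lambda$ itself. It holds at $\Lambda=\{\frac12\}$ for the best-response map considered in \cite{attali}, with $V=x^2(1-x)^2$.
\end{remark}

\begin{proof}
Take $v=0$, and let $\Lambda_r$ denote the closed $r$-neighborhood of $\Lambda$. Choose $r$ such that $\Lambda_{3r}\subset K$ and $\Lambda_{3r}\cap Z=\Lambda$, and such that (A1), (A3) and \eqref{eq:loja} apply on a neighborhood of $\Lambda_{3r}$. Put $G=C_0\varphi(V)$, with $C_0$ so large that $|\nabla G|\ge2$ on $\Lambda_{3r}\cap\{V\ne0\}$. Then $G\circ f\le G$, and $G$ is $\theta$-H\"older on $\Lambda_{3r}$.

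\step{Step 1. Every ball contains a lower point.}
We show that for every closed ball $\overline B(y,s)$ in the interior of $\Lambda_{3r}$,
\begin{equation}\label{eq:slope}
\min_{\overline B(y,s)}G\le G(y)-s .
\end{equation}
As in Ekeland's principle \cite{ekeland}, let $z$ minimize $G+|\cdot-y|$ over the ball, so that $G(z)+|z-y|\le G(y)$. If $z$ is on the boundary, \eqref{eq:slope} follows. If $z$ is interior, then $G(z)=0$, because otherwise a small move along $-\nabla G(z)$ would lower the objective.

This proves \eqref{eq:slope} when $G(y)<0$. When $G(y)=0$, (A1) makes $y$ a limit of points where $G<0$, and \eqref{eq:slope} follows by continuity. When $G(y)>0$ and $z$ is interior, apply the case just proved to the ball $\overline B(z,s-|z-y|)$.

\step{Step 2. The probability of one descending step.}
Let $x\in\Lambda_{2r}$ satisfy $y:=f(x)\in\Lambda_r$. Call the step from $x$ \emph{good} if
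\[
|e_x|\le\rho\quad\text{and}\quad G(y+\gamma e_x)\le G(y)-c_1\gamma ,
\]
and let $\pi(x)$ be its probability. We claim that, for suitable constants $c_1>0$ and $p\in(0,1)$,
\begin{equation}\label{eq:good}
\pi(x)\ge\gamma^{d/\theta}\ \text{ always},\qquad \pi(x)\ge p\ \text{ if }|G(y)|\ge\gamma^\theta .
\end{equation}
By \eqref{eq:slope} with $s=\rho\gamma/2$ and H\"older continuity, $G\le G(y)-\rho\gamma/4$ on a ball of radius $c\gamma^{1/\theta}$ contained in $\overline B(y,\rho\gamma)$. By (A3), the chain lands in this ball with probability at least $c\gamma^{d/\theta-d}$. This gives the first bound.

If $|G(y)|\ge\gamma^\theta$, then $|V(y)|\ge c\gamma$ and $|\nabla V(y)|\ge c\gamma^{1-\theta}$. Let $\xi$ lie in the ball of radius $\rho/4$ centered at $-\frac\rho2\nabla V(y)/|\nabla V(y)|$. For small $\gamma$,
\[
V(y+\gamma\xi)\le V(y)-\tfrac14\rho\gamma|\nabla V(y)|+C\gamma^2\le V(y)-\Delta,
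\qquad \Delta:=c\gamma|V(y)|^{1-\theta}\le\tfrac12|V(y)| .
\]
Hence $G(y)-G(y+\gamma\xi)\ge C_0\theta(2|V(y)|)^{\theta-1}\Delta\ge c\gamma$. With (A3), this gives the second bound.

\step{Step 3. The cost of leaving.}
There is $\delta_0>0$ such that $f(x)\in\Lambda_r$ whenever $x\in\Lambda_{2r}$ and $D(x)<\delta_0$. Indeed, a sequence of counterexamples would accumulate at a point of $Z\cap\Lambda_{2r}=\Lambda$ and contradict (A2). Put
\[
\mathcal E=\Lambda_{2r}\cap\{D\ge\delta_0\}.
\]
A good step from $\Lambda_{2r}\setminus\mathcal E$ ends in $\Lambda_{2r}$. Along a run of such steps,
\begin{equation}\label{eq:run}
G(f(X_{t+1}))\le G(X_{t+1})\le G(f(X_t))-c_1\gamma\le G(X_t)-c_1\gamma .
\end{equation}

Fix $\delta>0$. At most $2\delta/(c_1\gamma)+1$ steps of the run start in $\{|G|\le\delta\}$. The compact set $\Lambda_{2r}\cap\{|G|\ge\delta\}$ is disjoint from $Z$, so $D$ has a positive lower bound on it. Since $V(X_{t+1})\le V(X_t)-D(X_t)$ along the run, the number of steps starting in this set is bounded independently of $\gamma$. As $\delta$ is arbitrary, the maximal length $n_\gamma$ of a run is $o(1/\gamma)$.

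By \eqref{eq:run}, at most $C\gamma^{\theta-1}$ steps of a run have $|G(f(X_t))|<\gamma^\theta$. So \eqref{eq:good} gives, along every run,
\[
\prod_t\pi(X_t)\ge p^{\,n_\gamma}\,\gamma^{C\gamma^{\theta-1}}=e^{-o(1/\gamma)}.
\]
Consider the auxiliary chain, started in $\Lambda_{2r}$ and stopped on $\mathcal E$, in which each transition is conditioned to be good. It reaches $\mathcal E$ by time $n_\gamma$. The expectation of the above product under its law is the probability that the original chain takes only good steps until it reaches $\mathcal E$. By \eqref{eq:visit}, Lemma~\ref{lem:loc} and (A3),
\[
\nu^\gamma(\Lambda_{2r})\le e^{o(1/\gamma)}(n_\gamma+1)\,\nu^\gamma(\mathcal E)\le e^{o(1/\gamma)-c/\gamma}.\qedhere
\]
\end{proof}

\section{Optimality of the tail conditions}\label{sec:sharp}

\subsection{A family of double-well systems}

Fix a smooth even function $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For an odd integer $N\ge1$, set
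\[
\psi(z)=\chi(4z)(z+z^N)+(1-\chi(4z))\sgn z .
\]
This function is smooth and odd. It satisfies $z<\psi(z)\le1$ on $(0,1)$, $\psi=1$ on $[\frac12,\infty)$, and $|\psi(z)|\le4|z|$.

For $k\ge1$ and $y\in\R^k$, with the convention $y_{k+1}=0$, put
\[
\phi(y)=\chi(|y|/r_0)\,\bigl(y_i+y_{i+1}-y_i^5\bigr)_{1\le i\le k},\qquad q(y)=\frac{|y|^2}{1+|y|^2}.
\]
The matrix $J=D\phi(0)$ is a Jordan block with eigenvalue $1$. On $\R\times\R^k\times\R$, define
\begin{equation}\label{eq:ex}
f(z,y,s)=\Bigl(\chi(s)\bigl(1-\chi(8z)q(y)\bigr)\psi(z),\ \phi(y),\ 0\Bigr).
\end{equation}
We also allow $k=0$, in which case $y$ is absent and $q=0$. The coordinate $z$ is unstable at the origin. Fluctuations of $y$ pull it back, and a large value of $s$ resets it to zero. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:lyap}
Let $k=0$, or let $k\ge1$, $N\ge3$ and $r_0$ be small. There is a coercive polynomial $V\ge0$ such that
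\[
V\circ f\le V,\qquad Z=\Fix(f)=\{\nabla V=0\}=\{0,(\pm1,0,0)\}.
\]
The origin is a saddle point of $V$. For $k=0$, one can take $V=(1-z^2)^2+2s^2$.
\end{lemma}

The noise is additive: $e(x,\varepsilon)=\varepsilon=(\xi,\xi',\zeta)$, with independent coordinates. The variable $\xi$ and the $k$ coordinates of $\xi'$ are uniform on $[-1,1]$, so only $\zeta$ may be unbounded. Since $f$ is bounded and continuous, invariant measures exist and form a tight family for $\gamma\le1$.

We write $X_t=(z_t,y_t,s_t)$. The process $(y_t)$ is a Markov chain on its own, and the next lemma says that it does not stay very close to zero. Put $\beta_k=1-\frac1{4k-1}$.

\begin{lemma}\label{lem:block}
Let $k\ge1$ and $\ell=\lceil\gamma^{-2/(4k-1)}\rceil$. There are $c_0,c_1>0$ such that, for small $\gamma$ and every starting point $y_0$,
\[
\PP\Bigl(\sum_{t=0}^{\ell-1}q(y_t)\ge c_0\gamma^{\beta_k}\Bigr)\ge c_1 .
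\]
\end{lemma}

\begin{proof}
Let $c_0\le\frac12$, and let $\mathcal B$ be the event that the inequality fails. Since $\beta_k\ge\frac23$, on $\mathcal B$ we have $|y_t|^2\le2q(y_t)\le\gamma^{2/3}$ for $t<\ell$. Hence $|\phi(y_t)-Jy_t|\le\gamma^{5/3}$ for these $t$. Let $\Sigma$ be the first coordinate of $\sum_{t<\ell}y_t$. Using $\|J^t\|\le C\ell^{k-1}$ for $t<\ell$, we get on $\mathcal B$
\[
\Sigma=b+\gamma\Xi+O(\ell^{k+1}\gamma^{5/3}),\qquad
\Xi=\sum_{j=1}^{\ell-1}\sum_{i=1}^k\binom{\ell-j}{i}\xi'_{j,i},
\]
where $b$ is deterministic given $y_0$. The error term is $o(\gamma\ell^{k+1/2})$, because $\ell\le2\gamma^{-2/3}$.

The variable $\Xi$ is symmetric, with $\E\Xi^2\ge c\ell^{2k+1}$ and $\E\Xi^4\le3(\E\Xi^2)^2$. By symmetry and the Paley--Zygmund inequality, there are $c_1,c_2>0$, independent of $b$, such that
\[
\PP\bigl(|b+\gamma\Xi|\ge2c_2\gamma\ell^{k+1/2}\bigr)\ge c_1 .
\]
On the intersection of this event with $\mathcal B$, the Cauchy--Schwarz inequality gives
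\[
\sum_{t<\ell}q(y_t)\ge\frac{\Sigma^2}{2\ell}\ge\tfrac12c_2^2\,\gamma^2\ell^{2k}\ge\tfrac12c_2^2\,\gamma^{\beta_k}.
\]
So the intersection is empty if $c_0\le c_2^2/2$.
\end{proof}

\subsection{Saddle points that keep their mass}

\begin{theorem}[Optimality]\label{thm:sharp}
For the systems \eqref{eq:ex}, the following statements hold for every choice of invariant measures.
\begin{itemize}
\item[(i)] Let $k=0$ and $N=1$, so that $Df(0)=\operatorname{diag}(2,0)$ and \eqref{eq:a} holds. For every law of $\zeta$, every neighborhood $U$ of $0$ and all small $\gamma$,
\[
\nu^\gamma(U)\ge c\min\bigl\{1,\ \log(1/\gamma)\,\PP(|\zeta|\ge2/\gamma)\bigr\}.
\]
If $\limsup_{t\to\infty}\PP(|\zeta|\ge t)\log t>0$, then some weak limit has an atom at $0$.

\item[(ii)] Let $k=0$ and $1\le p<2$. There are $N\ge3$, for which $Df(0)=\operatorname{diag}(1,0)$, and a law of $\zeta$ such that $\E|\varepsilon|^p<\infty$ and $\nu^\gamma\Rightarrow\delta_0$.

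\item[(iii)] Let $k\ge1$ and $0<\beta<\beta_k$. There are $N\ge3$, for which $Df(0)=\operatorname{diag}(1,J,0)$, and a law of $\zeta$ such that $\E\exp(|\varepsilon|^\beta)<\infty$ and $\nu^\gamma\Rightarrow\delta_0$.
\end{itemize}
In \textup{(ii)} and \textup{(iii)}, the noise is symmetric and has a density bounded below near zero.
\end{theorem}

\begin{remark}
Apart from the tail conditions, the three examples satisfy all hypotheses of Theorems~\ref{thm:log}, \ref{thm:var} and~\ref{thm:exp}, respectively. In (i), all weak limits therefore avoid the saddle if and only if $\PP(|\zeta|\ge t)\log t\to0$. Part (iii) with $k=1$ shows that Theorem~\ref{thm:var} does not extend to two neutral directions, even if all moments are finite. Since $\beta_k\to1$, the bound $e^{-ct}$ in (A3) cannot be replaced by $e^{-ct^\beta}$ for any $\beta<1$.

This phenomenon differs from the lemniscate example in \cite{attali}. The point charged there is a global minimizer of the Lyapunov function, whereas here it is a saddle point of $V$.
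\end{remark}

\begin{proof}
Run the chain from $\nu^\gamma$, and put $\tau=\PP(|\zeta|\ge2/\gamma)$. Call a time $t\ge1$ a \emph{reset} if $|\gamma\zeta_t|\ge2$. In that case $\chi(s_t)=0$, so $z_{t+1}=\gamma\xi_{t+1}$. The first reset $\sigma$ satisfies $\PP(\sigma>n)\le e^{-n\tau}$.

\step{Step 1. Proof of \textup{(i)}.}
Condition \eqref{eq:a} holds because its left side equals $\operatorname{diag}(12,4)$. Take $n=\lfloor\frac12\log_4(1/\gamma)\rfloor$. Since $|z_{t+1}|\le4|z_t|+\gamma$, on $\{\sigma\le n\}$ we have $|z_{n+1}|\le4^n\gamma\le\sqrt\gamma$. The coordinate $s_{n+1}=\gamma\zeta_{n+1}$ is independent of $z_{n+1}$. So, for small $\gamma$,
\[
\nu^\gamma\bigl([-\sqrt\gamma,\sqrt\gamma]^2\bigr)\ge\tfrac12(1-e^{-n\tau}).
\]
This gives the lower bound. Together with tightness, it also gives the atom.

\step{Step 2. A confinement estimate.}
Let $\alpha\in(0,1)$ and $r=\gamma^\alpha$, and take an odd $N\ge4/\alpha$. Put
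\[
a_t=\chi(s_t)(1-q(y_t))\in[0,1],\qquad A_{j,t}=a_j\cdots a_{t-1},\qquad A_{t,t}=1 .
\]
These variables and $\sigma$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $X_0$, $(\xi'_t)$ and $(\zeta_t)$. The sequence $(\xi_t)$ is independent of $\mathcal G$. If $t>\sigma$ and $|z_j|\le r\le\frac18$ for $\sigma<j<t$, then
\[
z_t=\gamma\sum_{j=\sigma+1}^tA_{j,t}\,\xi_j+\sum_{j=\sigma+1}^{t-1}A_{j,t}\,z_j^N .
\]
For a number $L\le\gamma^{-2}$, let $\Omega\in\mathcal G$ be the event that $\sum_{j=1}^tA_{j,t}\le L$ for all $t\le n+1$. On $\Omega$, the second sum is at most $Lr^N\le\gamma^2\le r/2$ in absolute value. For the first term, apply Hoeffding's inequality conditionally on $\mathcal G$, using $\sum_jA_{j,t}^2\le L$. Induction on $t$ and a union bound give
\begin{equation}\label{eq:confine}
\nu^\gamma(|z|>r)=\PP(|z_{n+1}|>r)\le e^{-n\tau}+\PP(\Omega^c)+2n\exp\Bigl(-\frac{r^2}{8\gamma^2L}\Bigr).
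\end{equation}
By Lemma~\ref{lem:loc}, every weak limit is carried by $Z=\{0,(\pm1,0,0)\}$. It therefore suffices to make the right side of \eqref{eq:confine} tend to zero.

\step{Step 3. Proof of \textup{(ii)}.}
Choose $p<p'<p''<2$, and give $\zeta$ a density proportional to $(1+|t|)^{-1-p'}$. Take $n=\lfloor\gamma^{-p''}\rfloor$, $L=n+1$ and $2\alpha<2-p''$. Then $n\tau\to\infty$ and $\Omega$ is the whole space. Moreover $r^2/(\gamma^2L)$ grows like a positive power of $1/\gamma$. So the right side of \eqref{eq:confine} tends to zero.

\step{Step 4. Proof of \textup{(iii)}.}
Choose $\beta<\beta'<\beta''<\beta_k$, and give $\zeta$ a density proportional to $\exp(-|t|^{\beta'})$. Take $n=\lfloor\exp(\gamma^{-\beta''})\rfloor$ and $2\alpha<\beta_k-\beta''$. Again $n\tau\to\infty$.

Let $m=\lceil2\gamma^{-\beta_k}/(c_0c_1)\rceil$, and split a window of $m\ell$ consecutive times into $m$ blocks of length $\ell$. By Lemma~\ref{lem:block} and the Markov property, the number of blocks on which $\sum q(y_t)\ge c_0\gamma^{\beta_k}$ stochastically dominates a binomial variable with parameters $(m,c_1)$. It is therefore at least $c_1m/2$, except with probability $e^{-cm}$. In that case $\sum q(y_t)\ge1$ over the window.

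Outside an event of probability at most $ne^{-cm}$, which tends to zero, this holds for all windows starting in $\{1,\dots,n\}$. Since $a_t\le e^{-q(y_t)}$, we then have $A_{j,t}\le\exp(-\lfloor(t-j)/(m\ell)\rfloor)$ for $1\le j\le t\le n+1$. Hence $\PP(\Omega^c)\to0$ for
\[
L=2m\ell\le C\gamma^{-\beta_k-2/(4k-1)}=C\gamma^{\beta_k-2}.
\]
Finally, $r^2/(\gamma^2L)\ge c\gamma^{2\alpha-\beta_k}$, which is of larger order than $\log n$. So the last term of \eqref{eq:confine} also tends to zero.
\end{proof}

\section{Conclusion}

The tail condition needed to exclude an unstable equilibrium depends on its degeneracy. Under the hypotheses of our three theorems, it is logarithmic with an expanding direction, quadratic with a single neutral direction, and exponential for general analytic Lyapunov functions.

Optimality refers to these classes of systems, and a particular system may tolerate heavier noise. Two questions are not settled here. The first is the best stretched exponent in a fixed dimension, where our results leave a gap between $\beta_k$ and $1$. The second is whether gradient maps need less than an exponential moment at arbitrary analytic saddles, since our examples are not gradient maps.

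\begin{thebibliography}{99}\small
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{attali} J.-G. Attali, Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal moment conditions, arXiv:2601.09880 (2026).
\bibitem{aimm} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241 (2024).
\bibitem{bd} O. Brandi\`ere and M. Duflo, Les algorithmes stochastiques contournent-ils les pi\`eges?, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996), 395--427.
\bibitem{dgl} Z. Dong, F. Gu and L. Li, The concentration of zero-noise limits of invariant measures for stochastic dynamical systems, arXiv:2201.01625 (2022).
\bibitem{ekeland} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
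\bibitem{fortpages} J.-C. Fort and G. Pag\`es, Asymptotic behavior of a Markovian stochastic algorithm with constant step, \emph{SIAM J. Control Optim.} 37 (1999), 1456--1482.
\bibitem{fw} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{gm} G. Giacomin and M. Merle, Weak noise and non-hyperbolic unstable fixed points: sharp estimates on transit and exit times, arXiv:1307.4255 (2013).
\bibitem{hp} M. H\"ogele and I. Pavlyukevich, Metastability of Morse--Smale dynamical systems perturbed by heavy-tailed L\'evy type noise, arXiv:1405.5433 (2014).
\bibitem{hjly} W. Huang, M. Ji, Z. Liu and Y. Yi, Concentration and limit behaviors of stationary measures, \emph{Physica D} 369 (2018), 1--17.
\bibitem{kifer81} Y. Kifer, The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point, \emph{Israel J. Math.} 40 (1981), 74--96.
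\bibitem{kifer88} Y. Kifer, \emph{Random Perturbations of Dynamical Systems}, Birkh\"auser, 1988.
\bibitem{loja} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963, 87--89.
\bibitem{mm} J. E. Marsden and M. McCracken, \emph{The Hopf Bifurcation and Its Applications}, Springer, 1976.
\bibitem{pkm} M. Parker, A. Kamenev and B. Meerson, Noise induced stabilization in population dynamics, arXiv:1105.0460 (2011).
\bibitem{pemantle} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990), 698--712.
\bibitem{ruelle} D. Ruelle, Small random perturbations of dynamical systems and the definition of attractors, \emph{Comm. Math. Phys.} 82 (1981), 137--151.
\end{thebibliography}

\appendix
\section{Lyapunov functions for the examples}

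\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
When $k=0$, take $M=1$ below and omit all terms involving $y$.

\step{Step 1. The variable $y$.}
Let $|y|\le1$ and $\tilde y_i=y_i+y_{i+1}-y_i^5$, and let $b\ge2$ be even. If $|y_{i+1}|\le|y_i|^5/2$, then $|\tilde y_i|\le|y_i|(1-y_i^4/2)$. Otherwise $|\tilde y_i|\le|y_i|+|y_{i+1}|\le3|y_{i+1}|^{1/5}$. In both cases
\[
\tilde y_i^{\,b}\le y_i^b-\tfrac12y_i^{b+4}+3^b|y_{i+1}|^{b/5}.
\]
Define even integers by $b_k=2$ and $b_i=5(b_{i+1}+6)$, and let $Y(y)=\sum_iy_i^{b_i}$. Take $r_0\le3^{-b_1}/4$. For $|y|\le2r_0$ and $i<k$, we have $3^{b_i}|y_{i+1}|^{b_i/5}\le\frac14y_{i+1}^{b_{i+1}+4}$. Summing over $i$ gives
\[
Y(\phi(y))\le Y(\tilde y)\le Y(y)-\tfrac14\sum_iy_i^{b_i+4}.
\]
For $|y|\ge2r_0$ we have $\phi(y)=0$. So on all of $\R^k$,
\begin{equation}\label{eq:Y}
Y(y)-Y(\phi(y))\ge c\min\{1,|y|\}^{b_1+4}.
\end{equation}

\step{Step 2. The variable $z$.}
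Choose an integer $M$ with $4M/(N-1)\ge b_1+4$, and let $W(z)=(1-z^{2M})^2$. Then $W(\psi(z))\le W(z)$, with equality only for $z\in\{0,\pm1\}$. Put $\tilde z=(1-\chi(8z)q(y))\psi(z)\in[-1,1]$. We claim that
\begin{equation}\label{eq:W}
W(\tilde z)-W(z)\le C\min\{1,|y|\}^{b_1+4}.
\end{equation}
If $|z|\ge\frac14$, then $\tilde z=\psi(z)$. If $|z|<\frac14$ and $q(y)<z^{N-1}/2$, then $|\tilde z|\ge(1-q(y))(1+z^{N-1})|z|\ge|z|$. In these two cases the left side of \eqref{eq:W} is nonpositive. In the remaining case it is at most
\[
1-W(z)\le2z^{2M}\le2\,(2q(y))^{2M/(N-1)},
\]
and \eqref{eq:W} follows from $q(y)\le\min\{1,|y|\}^2$.

\step{Step 3. Conclusion.}
Set $V=W(z)+\Theta Y(y)+2s^2$. Since $0\le W\le1$ and $\chi=1$ on $[-1,1]$, we have $W(\chi(s)\tilde z)\le W(\tilde z)+s^2$. Therefore
\[
D\ge W(z)-W(\tilde z)+\Theta\bigl(Y(y)-Y(\phi(y))\bigr)+s^2 .
\]
For large $\Theta$, \eqref{eq:Y} and \eqref{eq:W} give $D>0$ whenever $y\ne0$. When $y=0$ we have $\tilde z=\psi(z)$, so $D\ge0$, with equality only if $s=0$ and $z\in\{0,\pm1\}$. These three points are fixed by $f$, and they are exactly the critical points of $V$. At the origin, $V$ has a strict local maximum along the $z$-axis and a strict minimum along the $s$-axis.
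\end{proof}

\end{document}
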